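# Convergence and Fluctuations of Uncorrected LSTD(λ) with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares temporal difference learning, LSTD(λ), estimates a value function from a single trajectory. Osogami (2020) introduced Uncorrected LSTD(λ) and proved that it converges almost surely on a finite ergodic Markov chain. We prove that it converges almost surely for every stationary sequence of features and square-integrable rewards. No mixing condition is needed, and the features need not have any finite moment. The convergence follows from a quantitative bound: with high probability, the estimate fluctuates by $\varepsilon$ at most $\tilde O(\varepsilon^{-p})$ times over the whole infinite trajectory, where $p=\pi/\arccos\frac{(1-\lambda)\gamma}{1-\lambda\gamma^2}$ and $\gamma$ is the discount factor. The bound does not depend on the dynamics, the features, or the number of features. For every $\lambda$ and $\gamma$, finite ergodic chains attain it up to a logarithmic factor. Both guarantees fail for Boyan's LSTD(λ), and for Mixed LSTD(λ) with $\lambda<1$, even with one feature and a constant reward.

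## 1 Introduction

Policy evaluation asks for the expected discounted return from each state, given a trajectory of states and rewards. LSTD (Bradtke and Barto 1996) and LSTD(λ) (Boyan 2002) approximate this return by a linear function of features, whose weights solve a linear system built from the trajectory. Uncorrected LSTD(λ) (Osogami 2020) differs from Boyan's method by omitting the bootstrap from the most recent state. Theorem 2 of Osogami (2020) shows that its weights converge almost surely to the TD(λ) fixed point when the states form a finite, irreducible, and aperiodic Markov chain.

Existing guarantees for these methods are mostly of two kinds. The first kind proves convergence by applying a law of large numbers to the coefficients of the linear system. This requires the coefficients to have finite means, and it says nothing about how the limit is approached. The second kind gives a rate, in terms of quantities such as the mixing time and the size and number of the features. Some such dependence is unavoidable, since even a two-state chain can hide one state for an arbitrarily long time.

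We give a guarantee of a third kind, which bounds how many times the estimate changes appreciably. Such a bound can hold uniformly over all processes, because it does not say when the changes occur. Our main contribution is a bound of this kind for Uncorrected LSTD(λ) that depends on the data only through the second moment of the reward (Theorem 1). To our knowledge it is new even for finite ergodic chains, where we show that it is optimal up to a logarithmic factor (Theorem 3).

The bound implies almost sure convergence without finiteness, ergodicity, the Markov property, or any condition on the features (Theorem 2). When the features have infinite variance, the usual fixed-point equation is undefined. We show that, for ergodic data, the limit is then the TD(λ) fixed point for the square-integrable linear combinations of the features.

Our secondary contribution is to mark the limits of these results. The second moment of the reward cannot be dropped (Proposition 1). Neither guarantee survives if any positive fraction of the omitted bootstrap is restored (Proposition 2).

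### 1.1 Related work

Almost sure convergence of Boyan's LSTD(λ) on finite chains is due to Nedić and Bertsekas (2003), and Yu (2012) treats off-policy data. For TD learning on finite chains, Wang and Zhang (2024) allow linearly dependent features. The features are bounded in these results. For estimators that minimize an empirical loss, the ergodic theorem of Korf and Wets (2001) can handle infinite expectations, but LSTD(λ) with $\lambda<1$ is not defined by such a minimization.

Rates are given by Lazaric, Ghavamzadeh, and Munos (2012), Tagorti and Scherrer (2015), and Duan and Wainwright (2022), and recently for TD(0) by Lee and Orabona (2026). These rates rely on mixing and boundedness, and they neither imply nor follow from our bound. The pathwise LSTD of Lazaric et al. is Uncorrected LSTD(0), and they observed that it always has a solution. They also bound its error on the visited states without mixing. That bound contains an approximation error and does not imply convergence in general.

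Universal bounds on the fluctuations of ergodic averages go back to Bishop (1966). Jones et al. (1998) show that the averages of a square-integrable stationary sequence make $O(\varepsilon^{-2})$ jumps of size $\varepsilon$ in expectation. Neri, Pischke, and Powell (2026) study fluctuations of stochastic quasi-Fejér monotone algorithms. Our covering argument is in the tradition of Kalikow and Weiss (1999) and Hochman (2009), and we average over starting times as in Calderón (1968).

We also use an estimate of the type called relaxed quasi-orthogonality in finite element analysis (Feischl 2022; Gantumur 2026). We include a proof of the version that we need (Lemma 2), by interpolation in the manner of Stein (1956).

## 2 Settings

The data form a stationary sequence $(\phi_t,r_{t+1})_{t\ge0}$ in $\mathbb R^k\times\mathbb R$ with
$$\sigma^2\equiv\mathbb E[r_1^2]<\infty .$$
The main example is a Markov reward process (MRP) on any state space, started from an invariant distribution, with $\phi_t=\phi(s_t)$. We fix $0<\gamma<1$ and $0\le\lambda\le1$. The letter $C$ denotes constants that depend only on $\gamma$.

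Uncorrected LSTD(λ) is defined by
$$A_T\equiv\sum_{t=0}^{T-1}\phi_t\Big(\phi_t-(1-\lambda)\gamma\sum_{m=1}^{T-t-1}(\lambda\gamma)^{m-1}\phi_{t+m}\Big)^{\!\top},\qquad b_T\equiv\sum_{t=0}^{T-1}\phi_t\sum_{m=0}^{T-t-1}(\lambda\gamma)^m r_{t+1+m}.$$
Let $\theta_T=\theta_T^0$ be the minimum-norm solution of $A_T\theta=b_T$. For $\alpha>0$, let $\theta_T^\alpha\equiv(A_T+\alpha I)^{-1}b_T$, which is the output of the recursive implementation. Section 3.1 shows that both are always defined.

A *window* is a nonempty interval $W=[x,y)$ of nonnegative integers, with *endpoints* $x$ and $y$. We measure weights by their predictions on the data:
$$\|\theta\|_W^2\equiv\frac1{|W|}\sum_{t\in W}(\theta^\top\phi_t)^2,\qquad \|\theta\|_T\equiv\|\theta\|_{[0,T)} .$$

The *number of $\varepsilon$-fluctuations*, $J_\varepsilon$, is the least number of changes (steps $T$ with $\eta_{T+1}\ne\eta_T$) in any sequence $(\eta_T)$ such that
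$$\|\eta_T-\theta_T\|_T\le\varepsilon\quad\text{for all }T\ge1 .$$
Thus the entire run splits, in hindsight, into $J_\varepsilon+1$ periods, in each of which one weight vector reproduces the predictions to within $\varepsilon$.

This number also controls jumps of $\theta_T$ itself. Suppose that $T<T'\le2T$ and $\|\theta_{T'}-\theta_T\|_T>3\varepsilon$. Since $\|\cdot\|_T\le\sqrt2\|\cdot\|_{T'}$, a change must occur between $T$ and $T'$. There are therefore at most $J_\varepsilon$ non-overlapping jumps of this kind.

## 3 Uncorrected LSTD(λ)

We first describe the result. Define $\vartheta\in[0,\pi/2)$ and $p\ge2$ by
$$\sin\vartheta=\frac{(1-\lambda)\gamma}{1-\lambda\gamma^2},\qquad p\equiv\frac{\pi}{\pi/2-\vartheta}.\tag{1}$$
We will show that $\mathbb P(J_\varepsilon\ge N)\le C\sigma^2\varepsilon^{-2}N^{-2/p}(\log 2N)^4$.

Section 3.1 rewrites the algorithm as a linear problem on a subspace that grows with the window. Section 3.2 bounds the total disagreement among the estimates from nested windows. Section 3.3 shows that frequent fluctuations would produce a family of nested windows that violates this bound. Section 3.4 deduces convergence.

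### 3.1 Rewriting Uncorrected LSTD(λ)

Let $(Su)_t=u_{t+1}$ on $\ell^2(\mathbb Z)$, whose norm we write as $\|\cdot\|$. Put
$$K\equiv(I-\gamma S)(I-\lambda\gamma S)^{-1},\qquad L\equiv K^{-1}=I+(1-\lambda)\sum_{m\ge1}\gamma^mS^m .$$
Both operators look only forward: $(Ku)_t$ and $(Lu)_t$ depend only on the $u_{t'}$ with $t'\ge t$.

Under the Fourier transform, $K$ is multiplication by its symbol $\kappa(z)=(1-\gamma z)/(1-\lambda\gamma z)$ on $|z|=1$. This Möbius map sends the unit circle to the circle with diameter
$$\Big[\frac{1-\gamma}{1-\lambda\gamma},\frac{1+\gamma}{1+\lambda\gamma}\Big]\subseteq[1-\gamma,2].$$
The ratio of its radius to its center is $\sin\vartheta$, so $\max|\arg\kappa|=\vartheta$. The symbol $1/\kappa$ of $L$ traces the circle with the reciprocal endpoints. Hence, for real $u$,
$$\langle u,Ku\rangle\ge(1-\gamma)\|u\|^2,\quad \|K\|\le2,\qquad \langle u,Lu\rangle\ge\tfrac12\|u\|^2,\quad\|L\|\le\tfrac1{1-\gamma}.\tag{2}$$

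Let $1_W$ denote multiplication by the indicator of $W$. Let $\Phi_W\theta$ be the sequence that equals $\theta^\top\phi_t$ on $W$ and zero elsewhere. With $W=[0,T)$ and $\tilde r_t=r_{t+1}$, we have
$$A_T=\Phi_W^\top K\Phi_W,\qquad b_T=\Phi_W^\top(I-\lambda\gamma S)^{-1}1_W\tilde r .$$
By (2), $A_T$ is invertible on the span of $\phi_0,\dots,\phi_{T-1}$, and it vanishes on the orthogonal complement. The span contains $b_T$, so $\theta^\alpha_T$ exists and lies in it for all $\alpha\ge0$. Multiplying $A_T\theta_T=b_T$ by $\theta_T^\top$ gives
$$\|\theta_T\|_T^2\le\frac{C}{T}\sum_{t<T}r_{t+1}^2 .\tag{3}$$

As in Lemma 1 of Osogami (2020), it helps to compare $\theta_T$ with a hypothetical estimate that has access to the unobserved part of the return. We use the realized return $G_t\equiv\sum_{m\ge0}\gamma^mr_{t+1+m}$, for which $\mathbb E[G_t^2]\le C\sigma^2$. For any window $W$, let $\tilde\theta_W$ be the minimum-norm solution of
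$$\Phi_W^\top K(\Phi_W\theta-1_WG)=0.\tag{4}$$

For $W=[0,T)$, the sequence $(I-\gamma S)^{-1}1_W\tilde r$ equals $G_t-\gamma^{T-t}G_T$ on $W$ and vanishes to the right of $W$. Therefore $A_T(\tilde\theta_W-\theta_T)=\Phi_W^\top Kv$, where $v_t=\gamma^{T-t}G_T$ on $W$ and $v_t=0$ elsewhere. By (2),
$$\|\tilde\theta_{[0,T)}-\theta_T\|_T\le C|G_T|/\sqrt T.\tag{5}$$

The features will enter the fluctuation bound only through their linear relations,
$$\mathcal N_W\equiv\Big\{\nu\in\ell^2(\mathbb Z):\ \nu\text{ vanishes outside }W,\ \sum_t\nu_t\phi_t=0\Big\}.$$
These subspaces are monotone: $W\subseteq W'$ implies $\mathcal N_W\subseteq\mathcal N_{W'}$.

**Lemma 1.** *Let $e_W\equiv1_WG-\Phi_W\tilde\theta_W$ and $\rho_W\equiv1_WKe_W$. Then $\rho_W\in\mathcal N_W$ and $1_WL\rho_W=e_W$. Also, $\langle\nu,e_W\rangle=\langle\nu,1_WG\rangle$ for all $\nu\in\mathcal N_W$.*

*Proof.* The first claim is (4). Since $Ke_W$ vanishes to the right of $W$, the sequence $Ke_W-\rho_W$ is supported to the left of $W$, and so is its image under $L$. Thus $1_WL\rho_W=1_WLKe_W=e_W$. The last claim holds because $\mathcal N_W$ is orthogonal to the range of $\Phi_W$. □

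### 3.2 Comparing nested windows

When $\lambda=1$, we have $L=I$, and Lemma 1 says that $\rho_W$ is an orthogonal projection. Pythagoras' theorem then controls the differences between nested windows. The next lemma replaces it for general $\lambda$.

**Lemma 2.** *Let $\mathcal N_0\supseteq\dots\supseteq\mathcal N_D$ be finite-dimensional subspaces of $\ell^2(\mathbb Z)$, with $D\ge2$. Given $g\in\ell^2(\mathbb Z)$, let $\nu_d\in\mathcal N_d$ satisfy $L\nu_d-g\perp\mathcal N_d$. Then*
$$\sum_{d=1}^D\|\nu_d-\nu_{d-1}\|^2\le C\,D^{1-2/p}(\log D)^2\,\|g\|^2 .$$

*Proof.* If $\vartheta=0$, then $L=I$ and the claim follows from Pythagoras' theorem. Otherwise, complexify all spaces and write $1/\kappa=l_1+il_2$ with $l_1,l_2$ real. We have $l_1\ge\frac12$ and $|l_2|\cot\vartheta\le l_1$.

For $\zeta=s+i\tau$ with $|\tau|<\pi/2$, let $M_\zeta$ be the operator with symbol
$$l_1\cosh\zeta+l_2\cot\vartheta\,\sinh\zeta .$$
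Then $M_{i\vartheta}=(\cos\vartheta)L$. The real part of the symbol is
$$\cos\tau\,(l_1\cosh s+l_2\cot\vartheta\sinh s)\ge\tfrac12e^{-|s|}\cos\tau .$$
So there is a unique $\nu_d(\zeta)\in\mathcal N_d$ with $M_\zeta\nu_d(\zeta)-g\perp\mathcal N_d$. It is holomorphic in $\zeta$, and $\|\nu_d(\zeta)\|\le2e^{|s|}\|g\|/\cos\tau$.

Put $\Delta_d(\zeta)=\nu_d(\zeta)-\nu_{d-1}(\zeta)$ and $F(\zeta)=e^{-\zeta^2}(\Delta_d(\zeta))_{d=1}^D$. In the norm of the Hilbert direct sum,
$$\|F(s+i\tau)\|\le C\sqrt D\,\|g\|/\cos\tau .$$

For real $s$, the operator $M_s$ is self-adjoint and positive. In the inner product that it defines, $\nu_d(s)$ is the orthogonal projection of $M_s^{-1}g$ onto $\mathcal N_d$. Therefore
$$\tfrac12e^{-|s|}\sum_d\|\Delta_d(s)\|^2\le\sum_d\langle\Delta_d(s),M_s\Delta_d(s)\rangle\le\langle\nu_0(s),M_s\nu_0(s)\rangle=\langle\nu_0(s),g\rangle\le2e^{|s|}\|g\|^2 ,$$
and so $\|F(s)\|\le C\|g\|$.

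Let $h=(\pi/2-\vartheta)/(1+\log D)$ and $\tau_1=\pi/2-h>\vartheta$. Hadamard's three-lines theorem on the strip $0\le\tau\le\tau_1$ gives
$$\|F(i\vartheta)\|\le C\big(\sqrt D/\sin h\big)^{\vartheta/\tau_1}\|g\| .$$
Here $\vartheta/\tau_1\le1$, and
$$\frac{\vartheta}{\tau_1}-\frac{2\vartheta}\pi=\frac{\vartheta}{\tau_1}\cdot\frac{2h}\pi\le\frac1{1+\log D}.$$
Also, $1/\sin h\le C\log D$, because $\sin\vartheta\le\gamma$. Hence $\|F(i\vartheta)\|\le CD^{\vartheta/\pi}(\log D)\|g\|$. The lemma follows from $\nu_d=(\cos\vartheta)\nu_d(i\vartheta)$ and $2\vartheta/\pi=1-2/p$. □

We now pass from one chain of subspaces to many windows at once. Fix an integer $n\ge2$, and let $\ell\equiv\lceil\log n/\log(1/\gamma)\rceil$. A *tree* is a family of windows with the following properties:

- One member, the root $W_0$, contains all the others.
- Any two members are nested or at distance at least $\ell$.
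- Each member is strictly contained in at most $2n$ members.

The *parent* $W^+$ of $W\ne W_0$ is the smallest member that strictly contains $W$.

**Lemma 3.** *For every tree $\mathcal T$,*
$$\sum_{W\in\mathcal T\setminus\{W_0\}}|W|\,\|\tilde\theta_W-\tilde\theta_{W^+}\|_W^2\le C\,n^{1-2/p}(\log n)^2\sum_{t\in W_0}G_t^2 .$$

*Proof.* For $0\le d\le2n$, let $\mathcal T_d$ consist of the members that are strictly contained in exactly $d$ members, and let $E_d$ be their union. With all sums over $W\in\mathcal T_d$, put
$$\mathcal N_d=\bigoplus\mathcal N_W,\qquad L_d=\sum1_WL1_W,\qquad\rho_d=\sum\rho_W,\qquad e_d=\sum e_W .$$
The spaces $\mathcal N_d$ decrease with $d$. Let $g=1_{W_0}G$, and let $\nu_d$ be as in Lemma 2. By (2), $\|\nu_d\|\le2\|g\|$.

Distinct members of $\mathcal T_d$ are at distance at least $\ell$. Thus $1_{E_d}L1_{E_d}-L_d$ contains only entries of $L$ at distance at least $\ell$ from the diagonal. Its norm is at most $\sum_{m\ge\ell}\gamma^m\le C/n$.

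By Lemma 1, $e_d=L_d\rho_d$, and $\langle u,L_d\rho_d\rangle=\langle u,g\rangle=\langle u,L\nu_d\rangle$ for all $u\in\mathcal N_d$. Taking $u=\rho_d-\nu_d$ gives
$$\tfrac12\|u\|^2\le\langle u,L_du\rangle=\langle u,(L-L_d)\nu_d\rangle\le\frac Cn\|u\|\|g\| .$$
It follows that $\|e_d-1_{E_d}L\nu_d\|\le C\|g\|/n$.

On each $W\in\mathcal T_d$ with $d\ge1$, we have $e_{d-1}-e_d=\Phi_W(\tilde\theta_W-\tilde\theta_{W^+})$. The sum in the lemma therefore equals
$$\sum_{d=1}^{2n}\|1_{E_d}(e_d-e_{d-1})\|^2\le C\sum_{d=1}^{2n}\|\nu_d-\nu_{d-1}\|^2+\frac Cn\|g\|^2 .$$
Lemma 2 completes the proof. □

### 3.3 Counting the fluctuations

Fix $\varepsilon>0$ and a power of two $H$. We run the hypothetical algorithm from every *start* $x\in[0,H)$. For a set $\mathcal I$ of steps, let $\tilde J(x,\mathcal I)$ be the least number of changes in a sequence $(\eta_T)_{T\in\mathcal I}$, read in order, such that
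$$\|\eta_T-\tilde\theta_{[x,x+T)}\|_{[x,x+T)}\le\varepsilon\quad\text{for all }T\in\mathcal I.\tag{6}$$

A *scale* is a power of two $R$ with $\ell\le R\le H/2$. Step $T$ *belongs* to $R$ if $R\le T<2R$. Put
$$B\equiv\varepsilon^{-2}\,n^{1-2/p}(\log n)^2\sum_{t<2H}G_t^2 .$$
The following lemma is deterministic.

**Lemma 4.** *Let $\mathcal R$ be a set of scales, any two of which differ by a factor of at least $\Lambda\ge2$. One can declare at most $CB/\Lambda$ pairs $(x,R)\in[0,H)\times\mathcal R$ to be blocked, so that $\tilde J(x,\mathcal I_x)\le3n$ for all but $CB/n$ starts $x$. Here $\mathcal I_x$ consists of the steps that belong to some $R\in\mathcal R$ with $(x,R)$ not blocked.*

*Proof.* We grow a tree from the root $[0,2H)$, with one stage for each $R\in\mathcal R$ in decreasing order. Every start carries a *charge*, initially zero.

*The stage for $R$.* Declare $(x,R)$ blocked if $[x-R,x+3R]$ contains an endpoint of a non-root window from an earlier stage. Call $x$ *active* if $(x,R)$ is not blocked and the charge of $x$ is less than $n$.

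For active $x$, let $V_0$ be the smallest existing window that contains $x$, and let $T_0=2R$. Given $V_{i-1}$ and $T_{i-1}$, let $T_i$ be the largest $T\in[R,T_{i-1})$ with
$$\|\tilde\theta_{[x,x+T)}-\tilde\theta_{V_{i-1}}\|_{[x,x+T)}>\varepsilon ,$$
and put $V_i=[x,x+T_i)$. Stop when there is no such $T$ or when $V_n$ has been defined. Let $m_R(x)\le n$ be the number of windows $V_1,V_2,\dots$ obtained.

Go through the active starts with $m_R(x)\ge1$ in order of decreasing $m_R(x)$. *Select* a start if it is at distance at least $3R$ from those already selected at this stage. For each selected $y$, add its windows $V_1,\dots,V_{m_R(y)}$ to the family. Also add $m_R(y)$ to the charge of every $x$ with $|x-y|<3R$.

The construction has two immediate properties:

- (a) The charge of $x$ is at least the number of non-root windows that contain $x$.
- (b) The charge of an active $x$ rises by at least $m_R(x)$ during the stage.

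*The family is a tree.* Let $y$ be selected at scale $R$. Since $(y,R)$ is not blocked, each earlier window either contains $[y,y+2R)$ or is at distance at least $R\ge\ell$ from it. Windows of different starts selected at this stage are also at distance at least $R$. Later windows are shorter than $R$. Hence the parent of $V_i$ is $V_{i-1}$. Since $y$ is active, (a) shows that each $V_i$ is strictly contained in at most $2n$ windows.

Let $M$ be the sum of $R\,m_R(y)$ over all selections. Each added window contributes at least $R\varepsilon^2$ to the sum in Lemma 3, so $M\le CB$.

*Few pairs are blocked.* A selection at scale $R$ creates at most $2m_R(y)$ endpoints. Each endpoint blocks at most $5R'$ starts at a later scale $R'$, and the later scales sum to at most $2R/\Lambda$. Thus at most $20M/\Lambda$ pairs are blocked.

*Most starts need few changes.* The total charge is at most $6M$, so all but $6M/n$ starts end with charge less than $n$. Let $x$ be such a start. It is active at every scale where it is not blocked. By (b), the numbers $m_R(x)$ at these scales sum to less than $n$. In particular, each of its searches stopped because no further $T$ existed.

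First assign to all steps of each unblocked scale the vector $\tilde\theta_{V_0}$ from that stage. By (a), this sequence has fewer than $n$ changes. Then, for $1\le i\le m_R(x)$, overwrite the steps $T_{i+1}<T\le T_i$ with $\tilde\theta_{V_i}$, where $T_{m_R(x)+1}\equiv R-1$. This adds at most $2m_R(x)$ changes for scale $R$. The resulting sequence satisfies (6) by the maximality of each $T_i$, and it has at most $3n$ changes. □

**Theorem 1.** *Let $(\phi_t,r_{t+1})_{t\ge0}$ be any stationary sequence with $\mathbb E[r_1^2]=\sigma^2<\infty$, and let $p$ be given by (1). Then, for all $\varepsilon>0$ and all integers $N\ge1$,*
$$\mathbb P(J_\varepsilon\ge N)\le C\,\frac{\sigma^2}{\varepsilon^2}\,\frac{(\log2N)^4}{N^{2/p}},\tag{7}$$
*where $C$ depends only on $\gamma$.*

*Proof.* Let $j=\lceil\log_2n\rceil$. Apply Lemma 4 once to the set of all scales, with $\Lambda=2$. Then divide the scales into $j$ classes according to $\log_2R$ modulo $j$, and apply the lemma to each class, with $\Lambda=2^j\ge n$.

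Discard a start if it is exceptional in any application, if it is blocked at $n$ or more scales in the first application, or if it is blocked at any scale in the other applications. At most $CjB/n$ starts are discarded.

For a remaining start $x$, begin with the sequence from the first application. Fill each blocked scale with the corresponding part of the sequence for its class. The inserted parts have at most $3nj$ internal changes in total, and they add at most $2n$ changes at their ends. Fewer than $2\ell$ steps belong to no scale, and we give each of these its own vector. Hence
$$\tilde J(x,[1,H))\le5n+3nj+2\ell\le C_0\,n\log n ,$$
where $C_0$ depends only on $\gamma$.

By stationarity, $\tilde J(x,[1,H))$ has the same distribution for every $x$. (It is semialgebraic in finitely many $\phi_t$ and $G_t$, and thus measurable.) Therefore
$$\mathbb P\big(\tilde J(0,[1,H))>C_0n\log n\big)\le\frac{Cj\,\mathbb E[B]}{nH}\le C\frac{\sigma^2(\log n)^3}{\varepsilon^2n^{2/p}} .\tag{8}$$

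Next we let $H\to\infty$. Suppose that $\tilde J(0,[1,H))\le m$ for all $H$. Cut the steps greedily into maximal blocks, each finite part of which admits a common $\eta$ in (6). There are at most $m+1$ blocks. Let $\mathcal V$ be the span of all the $\phi_t$. On the last block, the sets $\{\eta\in\mathcal V:\|\eta-\tilde\theta_{[0,T)}\|_T\le\varepsilon\}$ are closed, have the finite intersection property, and are compact for large $T$. They thus have a common point, and $\tilde J(0,[1,\infty))\le m$. Since the events in (8) increase with $H$, (8) also holds for $H=\infty$.

We now return to $\theta_T$. Let $Z$ be the number of steps with $\|\theta_T-\tilde\theta_{[0,T)}\|_T>\varepsilon$. By (5),
$$\mathbb E[Z]\le\sum_{T\ge1}\mathbb P(CG_0^2>\varepsilon^2T)\le C\sigma^2/\varepsilon^2 .$$
Using $\eta_T=\theta_T$ at these steps shows that $J_{2\varepsilon}\le\tilde J(0,[1,\infty))+2Z$. By (8) and Markov's inequality for $Z$, with $C_1=C_0+3$,
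$$\mathbb P(J_{2\varepsilon}>C_1n\log n)\le C\sigma^2\varepsilon^{-2}n^{-2/p}(\log n)^3\quad\text{for all }n\ge2 .$$
Replacing $\varepsilon$ by $\varepsilon/2$ and taking $n=\lfloor N/(2C_1\log N)\rfloor$ proves (7) for all $N$ above a constant that depends only on $\gamma$.

For smaller $N$, note that $J_\varepsilon\ge1$ implies $\sup_T\|\theta_T\|_T>\varepsilon$, since otherwise we could take $\eta_T=0$ throughout. The maximal ergodic inequality states that $\mathbb P(\sup_T\frac1T\sum_{t<T}r_{t+1}^2>u)\le\sigma^2/u$. With (3), it gives $\mathbb P(J_\varepsilon\ge1)\le C\sigma^2/\varepsilon^2$. □

Summing (7) against $N^{2/q-1}$ gives $\mathbb E[J_\varepsilon^{2/q}]\le C_{\gamma,\lambda,q}\,\sigma^2/\varepsilon^2$ for every $q>p$.

Consider the special cases. When $\lambda=1$, we have $p=2$. Up to the logarithm, regression of the Monte Carlo return on any number of features then has the same fluctuation exponent as a sample mean (Jones et al. 1998). When $\lambda=0$, we have $p=\pi/\arccos\gamma$, which is about $22$ for $\gamma=0.99$. The exponent decreases in $\lambda$, and $p<2.56$ whenever $\lambda\ge\gamma$.

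### 3.4 Convergence with arbitrary features

Recall that $\mathcal V$ is the span of all the $\phi_t$. For ergodic data, the proof below shows that $\mathcal V$ is almost surely constant. In that case, define
$$\mathcal U\equiv\{u\in\mathcal V:\ \mathbb E[(u^\top\phi_0)^2]<\infty\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, for every $\alpha\ge0$, the weights $\theta_T^\alpha$ converge almost surely to a finite limit that does not depend on $\alpha$. If the data are ergodic, the limit is the unique $\theta^\star\in\mathcal U$ such that*
$$\sum_{m\ge0}(\lambda\gamma)^m\,\mathbb E\Big[u^\top\phi_0\,\big(r_{m+1}+\gamma\,\phi_{m+1}^\top\theta^\star-\phi_m^\top\theta^\star\big)\Big]=0\quad\text{for all }u\in\mathcal U,\tag{9}$$
*and $\|\theta_T^\alpha-\theta^\star\|_T\to0$ almost surely.*

*Proof.* Let $Y_t=\phi_t\phi_t^\top/(1+|\phi_t|^2)$. By Birkhoff's theorem, the averages of $Y_t$ converge to $\Gamma$, the conditional expectation of $Y_0$ given the invariant $\sigma$-field. The orthogonal projection $\Pi$ onto $\ker\Gamma$ is invariant, so $\mathbb E[\operatorname{tr}(\Pi Y_t)]=\mathbb E[\operatorname{tr}(\Pi\Gamma)]=0$. Thus every $\phi_t$ lies in the range of $\Gamma$, and this range equals $\mathcal V$. Almost surely, there is then a random $c>0$ with
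$$\|\theta\|_T\ge c\,|\theta|\quad\text{for all }\theta\in\mathcal V\text{ and all large }T.\tag{10}$$

By Theorem 1, almost surely $J_\varepsilon<\infty$ for all $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. So there is $\eta_\varepsilon\in\mathcal V$ with $\|\theta_T-\eta_\varepsilon\|_T\le\varepsilon$ for all large $T$. The difference $\Delta=\theta_T^\alpha-\eta_\varepsilon$ satisfies $(A_T+\alpha I)\Delta=A_T(\theta_T-\eta_\varepsilon)-\alpha\eta_\varepsilon$. Multiplying by $\Delta^\top/T$ and using (2) gives
$$(1-\gamma)\|\Delta\|_T^2\le2\varepsilon\|\Delta\|_T+\frac{\alpha|\eta_\varepsilon|^2}{4T}.$$
Therefore
$$\limsup_{T\to\infty}\|\theta_T^\alpha-\eta_\varepsilon\|_T\le C\varepsilon.\tag{11}$$
By (10) and (11), the sequences $\theta_T^\alpha$ are Cauchy and have a common limit.

Now suppose that the data are ergodic. For $u,v\in\mathcal U$, put
$$a(u,v)=\sum_{m\ge0}(\lambda\gamma)^m\mathbb E\big[u^\top\phi_0\,(\phi_m-\gamma\phi_{m+1})^\top v\big],\qquad b(u)=\sum_{m\ge0}(\lambda\gamma)^m\mathbb E[u^\top\phi_0\,r_{m+1}].$$
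Almost surely, for all $u,v\in\mathcal U$,
$$u^\top A_Tv/T\to a(u,v),\qquad u^\top b_T/T\to b(u),\qquad\|u\|_T^2\to\mathbb E[(u^\top\phi_0)^2].$$
To see this, apply Birkhoff's theorem to each lag and to a basis of $\mathcal U$. By the Cauchy–Schwarz inequality, the lags beyond $m$ contribute $O(\gamma^m)$ uniformly in $T$. It follows from (2) that $a(u,u)\ge(1-\gamma)\lim\|u\|_T^2$, which is positive for $u\neq0$ by (10). So (9), which reads $a(u,\theta^\star)=b(u)$, has a unique solution.

Apply Birkhoff's theorem to $\phi_t\phi_t^\top1\{|\phi_t|\le i\}$ for $i=1,2,\dots$. This shows that $\liminf\|\eta\|_T^2\ge\mathbb E[(\eta^\top\phi_0)^2]$ almost surely, simultaneously for all $\eta\in\mathbb R^k$. By (3), $\|\eta_\varepsilon\|_T$ is bounded in $T$. Hence $\eta_\varepsilon\in\mathcal U$.

With $u=\eta_\varepsilon-\theta^\star$, we obtain
$$(1-\gamma)\lim\|u\|_T^2\le a(u,\eta_\varepsilon)-b(u)=\lim\frac{u^\top A_T(\eta_\varepsilon-\theta_T)}T\le2\varepsilon\lim\|u\|_T .$$
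Together with (11), this gives $\limsup\|\theta_T^\alpha-\theta^\star\|_T\le C\varepsilon$. Letting $\varepsilon\to0$ and using (10) completes the proof. □

For a finite irreducible chain, $\mathcal U=\mathcal V$, and (9) is the equation $\bar A\theta=\bar b$ in Theorem 2 of Osogami (2020). Every initial distribution is absolutely continuous with respect to the stationary one, so the convergence holds from any initial state. We thus recover that theorem for square-integrable rewards, which include all rewards determined by the transitions.

## 4 Examples

We now use explicit MRPs to examine the exponent, the assumption on the reward, and the choice of algorithm. Each chain starts from its stationary distribution.

### 4.1 Can the exponent be improved?

**Theorem 3.** *For all $\lambda$, $\gamma$, $n\ge1$, and $0<\delta\le1/3$, there is a finite, irreducible, aperiodic MRP with $n$ linearly independent features, $|r_t|\le1$, and $\sigma^2\le2\delta$, such that*
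$$\mathbb P(J_\varepsilon\ge n)\ge\delta\ge\frac1{128}\,\frac{\sigma^2}{\varepsilon^2n^{2/p}}\qquad\text{for }\varepsilon=\tfrac18n^{-1/p}.$$

*Proof.* Inner products are conjugate-linear in the first argument. We first find $u_1,\dots,u_n\in\mathbb C^n$ with
$$\sum_ju_j=(1,0,\dots,0),\qquad|u_j|=n^{-1/p},\qquad\operatorname{Re}\big(e^{-i\vartheta}\langle u_j,u_m\rangle\big)=0\ \text{ for }j<m.\tag{12}$$
If $\vartheta=0$, orthogonal vectors suffice. Otherwise, let $h=2/p<1$. We use the spiral of Kolmogorov (1940) that underlies fractional Brownian motion:
$$w_t(\xi)=(e^{i\xi t}-1)\,\xi^{-(1+h)/2}\in L^2(0,\infty).$$
For $t\ge0$, the standard gamma integral gives
$$\Psi(t)\equiv\int_0^\infty(1-e^{i\xi t})\,\xi^{-1-h}\,d\xi=c_h\,t^he^{-i\pi h/2},\qquad c_h>0 .$$
Since $\pi h/2=\pi/2-\vartheta$, the number $e^{-i\vartheta}\Psi(t)$ is purely imaginary.

The increments $u_j=w_j-w_{j-1}$ satisfy $\langle u_j,u_{j+d}\rangle=\Psi(d+1)+\Psi(d-1)-2\Psi(d)$ for $d\ge1$. Each has the norm of $w_1$, and by scaling their sum $w_n$ has $n^{1/p}$ times that norm. Normalizing and mapping their span isometrically into $\mathbb C^n$ gives (12).

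*Features.* Choose $\omega\notin\pi\mathbb Z$ with $\arg\kappa(e^{i\omega})=-\vartheta$, and distinct frequencies $\omega_1,\dots,\omega_n$ near $\omega$. Let $f_t\in\mathbb R^n$ have $j$-th entry $\operatorname{Re}\sum_l(u_j)_le^{i\omega_lt}$. The entries of $f_t$ sum to $\cos\omega_1t$. Over long intervals, and uniformly in their position, the averages of $f_tf_t^\top$ and $f_t(Kf)_t^\top$ converge to the matrices with entries
$$\Gamma_{jm}=\tfrac12\operatorname{Re}\langle u_j,u_m\rangle,\qquad\bar A_{jm}=\tfrac12\operatorname{Re}\sum_l\overline{(u_j)_l}\,\kappa(e^{i\omega_l})\,(u_m)_l .$$

As all $\omega_l\to\omega$, (12) shows that $\bar A$ tends to a lower triangular matrix with positive diagonal. In particular, the $u_j$ are linearly independent over $\mathbb R$, so $\Gamma$ is positive definite. Also, the leading blocks of $\bar A$ are invertible when the $\omega_l$ are near $\omega$.

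For $0\le m\le n$, let $\theta^{(m)}$ be the vector supported on the first $m$ coordinates for which the first $m$ entries of $\bar A(\theta^{(m)}-\frac12\mathbf 1)$ vanish. As $\omega_l\to\omega$, it tends to $\frac12(\mathbf e_1+\dots+\mathbf e_m)$. Writing $|v|_\Gamma^2=v^\top\Gamma v$, we have $|\frac12\mathbf e_m|_\Gamma=n^{-1/p}/\sqrt8$. We can therefore fix the frequencies so that
$$|\theta^{(m)}-\theta^{(m-1)}|_\Gamma>\tfrac13n^{-1/p}\quad\text{for }1\le m\le n.\tag{13}$$

*The MRP.* Let $Q$ be large and even. The states are $0,\dots,Q+n$, and each state $s<Q+n$ moves to $s+1$. The last state either stays or moves to $0$, with probabilities chosen so that every other state has stationary probability $2\delta/Q$.

A state $s<Q$ has feature $f_s$ and reward $\frac12(\cos\omega_1s-\gamma\cos\omega_1(s+1))$. The remaining states have reward zero and, in order, the features $Q^{2/3}\mathbf e_n,\dots,Q^{2/3}\mathbf e_1,0$. Thus $\sigma^2\le2\delta$.

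With probability $\delta$, the chain starts at some $x<Q/2$. Put $Q'=Q-x$ and $T_m=Q'+n-m$. The following limits are as $Q\to\infty$, uniformly in such $x$.

By (3), $\theta_{T_m}$ is bounded, and its last $n-m$ entries are $O(Q^{-1/6})$. The large features contribute only $O(Q^{2/3})$ to the first $m$ rows of $A_{T_m}$, so these rows, divided by $Q'$, tend to those of $\bar A$. Since the reward at $s<Q$ is $\frac12\mathbf 1^\top(f_s-\gamma f_{s+1})$, the first $m$ entries of $b_{T_m}/Q'$ tend to those of $\frac12\bar A\mathbf 1$. Hence $\theta_{T_m}\to\theta^{(m)}$.

If one vector $\eta$ served at both $T_m$ and $T_{m-1}$, we would have
$$\|\theta_{T_m}-\theta_{T_{m-1}}\|_{Q'}\le(2+o(1))\varepsilon=\big(\tfrac14+o(1)\big)n^{-1/p}.$$
For large $Q$, this contradicts (13). So $n$ changes are needed. □

### 4.2 Is the second moment of the reward needed?

**Proposition 1.** *Consider any stationary ergodic MRP with $r_{t+1}=R(s_t)\ge0$ and $\mathbb E[r_1^2]=\infty$. There is a square-integrable scalar feature for which $\theta_T\to\infty$ almost surely.*

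*Proof.* By the converse of the Cauchy–Schwarz inequality, there is a function $\phi\ge0$ of the state with $\mathbb E[\phi_0^2]<\infty$ and $\mathbb E[\phi_0r_1]=\infty$. Then $b_T/T\ge\frac1T\sum_{t<T}\phi_tr_{t+1}\to\infty$. By (2), $A_T/T$ is eventually positive and bounded. □

### 4.3 What happens to Boyan's and Mixed LSTD(λ)?

Let $z_T=\sum_{t\le T}(\lambda\gamma)^{T-t}\phi_t$ be the eligibility trace. By Equations (7) and (17) of Osogami (2020), Boyan's and Mixed LSTD(λ) replace $A_T$ with
$$A_T^{(\mu)}\equiv A_T-\mu\gamma\,z_{T-1}\phi_T^\top ,$$
where $\mu=1$ and $\mu=1-\lambda$, respectively. Let $\hat\theta_T=(A_T^{(\mu)}+\alpha I)^{-1}b_T$, ignoring the steps at which the inverse does not exist.

**Proposition 2.** *Fix $\lambda$, $\gamma$, $0<\mu\le1$, and $\alpha\ge0$.*

*(i) There is a countable, irreducible, aperiodic, positive recurrent MRP with one feature and $r_t=1$ for all $t$, on which $\limsup_T|\hat\theta_T|=\infty$ almost surely.*

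*(ii) For all $n$ and $\varepsilon$, there is a finite ergodic MRP with one feature and $r_t=1$ for all $t$, on which $\hat\theta_T$ has at least $n$ $\varepsilon$-fluctuations with probability at least $1/2$.*

*Proof.* The chain has a hub with feature $0$. From the hub it enters loop $j\ge1$ with probability $q_j$, and otherwise stays. Loop $j$ passes through $d_j$ states with feature $0$, one state with feature $x_j$, and one state with feature $x_j/(\mu\gamma)$. It then returns to the hub.

We choose the parameters recursively, with $q_0=1$. Let $m_j\ge1$ bound the features on the loops before $j$. Take $d_j\ge1$, $q_j$, and $x_j$ with
$$\frac{\gamma^{d_j}m_j}{1-\gamma}\le\frac1j,\qquad q_j=4^{-j}\min\{q_{j-1},1/d_j\},\qquad x_j\ge j\big(\alpha+4m_j^2(1+2^j/q_j)\big).$$
Since $\sum q_j<1$ and $\sum q_jd_j<\infty$, the chain is aperiodic and positive recurrent.

The probability that more than $2^j/q_j$ visits to the hub are needed to enter loop $j$ is at most $2^{-j}$. So is the probability that a later loop is entered from the hub before loop $j$. By the Borel–Cantelli lemma, almost surely neither event occurs for all large $j$.

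For such $j$, let $T-1$ be the first time that the chain reaches the state of loop $j$ with feature $x_j$. Then $0\le z_{T-2}\le1/j$ and, by (2), $0<\alpha+A_{T-1}\le x_j/j$. The recursion $A_T=A_{T-1}+(z_{T-1}-\gamma z_{T-2})\phi_{T-1}^\top$ (Osogami 2020, Theorem 1) gives
$$\alpha+A_T^{(\mu)}=\alpha+A_{T-1}-\gamma z_{T-2}\,x_j ,$$
which has absolute value at most $x_j/j$. Here $(A_{T-1},z_{T-2})$ ranges over a countable set that does not depend on $x_j$, so we may choose $x_j$ to make this quantity always nonzero. Since $b_T\ge x_j$, we get $|\hat\theta_T|\ge j$. This proves (i).

By (10), an unbounded sequence has infinitely many $\varepsilon$-fluctuations. So for some $H$, the first $H$ steps force $n$ changes with probability at least $3/4$. Now delete the loops beyond the $m$-th, letting the chain stay at the hub instead. As $m\to\infty$, the stationary law of the first $H+1$ states converges in total variation to the original law. Taking $m$ large proves (ii). □

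## 5 Conclusion

Uncorrected LSTD(λ) converges almost surely for all stationary data with square-integrable rewards, whatever the features are. Its number of $\varepsilon$-fluctuations obeys a universal bound of order $\varepsilon^{-p}$, up to logarithms, and the exponent $p$ is optimal for every $\lambda$ and $\gamma$. Boyan's LSTD(λ) and Mixed LSTD(λ) with $\lambda<1$ have the same limit on finite ergodic chains, but they satisfy neither guarantee.

Several questions remain. A factor of $(\log 2N)^4$ separates Theorems 1 and 3. The lower bound uses a growing number of features, and we do not know the optimal exponent for fixed $k$. Finally, Theorem 2 covers every $\alpha\ge0$, but we have proved the fluctuation bound only for the unregularized weights.
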